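\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dec}{dec}

\title{The Optimal Input-Independent Baseline for Cross-Validation:\\
A Formula for Two Classes, Undecidability for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classification score becomes meaningful once it is compared with the best score
that can be obtained without the features. On a separate test set, that score is the
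\emph{Dutch Draw baseline}. We determine its large-sample counterpart for pooled
cross-validation with folds of fixed size, including leave-one-out, for every
continuous measure and any number $C$ of classes. It is the optimum of a lattice
problem in dimension $C-1$. For two classes, it is a maximum cycle mean that can be
approximated in polynomial time. It can lie far above the Dutch Draw: with 1\%
positives, the leave-one-out baseline of $F_1$ is $0.5$ instead of $0.02$. For three
or more classes, every finite-range lattice model arises from a polynomial,
class-symmetric and strictly monotone measure. The baseline is therefore NP-hard to
approximate, and it is undecidable whether the Dutch Draw is optimal. Finally, we
give a tangent-plane test that identifies measures for which no learner at all beats
the Dutch Draw on uninformative features.
\end{abstract}

\section{Introduction}\label{sec:intro}
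Has a classifier learned anything from its features? Its score alone cannot settle
this, because a rule that ignores the features may score just as well. As a point of
comparison, \citet{DD} proposed the \emph{Dutch Draw}, which labels a uniformly random
subset of a well-chosen size as positive. \citet{Pries} justified this choice. They
proved that on a shuffled test set, no \emph{input-independent} classifier has a
better expected score, for any measure that disregards the order of the samples. The
Dutch Draw has since become the zero point of a performance scale \citep{Scaler}.
\citet{Pries} also asked whether a similar strategy is optimal for more than two
classes, and whether the optimal baseline then has a closed form.

With a large separate test set, both questions have simple answers
(Section~\ref{sec:optimality}). Often, however, there is no separate test set. The
score is obtained by \emph{cross-validation}, and the predictions of all folds are
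pooled into one confusion matrix. Pooling is recommended for the $F$-measure
\citep{Forman}, and with leave-one-out it is unavoidable. Every label then serves both
for training and for testing, and the optimality proof no longer applies.

This double use is known to have strange effects. The majority rule can be wrong on
every sample under leave-one-out \citep{Kohavi}. The class counts of the training set
bias pooled scores \citep{Parker}, and a dummy predictor can exploit this to reach a
perfect AUC \citep{Austin}. \citet{Pahikkala} use error-detecting codes to count the
labelings on which an algorithm makes few cross-validation errors. \citet{Nachum} show
that the mean squared error of cross-validation can be of the same order as that of a
single fold. To our knowledge, the baseline itself has not been determined: what is
the best expected cross-validated score, for a given measure, that can be obtained
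without the features?

We answer this question for folds of any fixed size. Specifically, we:
\begin{itemize}
\item express the optimal baseline for $C$ classes as an optimization problem on
$\ZZ^{C-1}$ (Theorem~\ref{thm:formula});
\item solve this problem for two classes, with closed forms for leave-one-out
$F_1$, the Jaccard index and Cohen's $\kappa$ (Theorem~\ref{thm:two} and
Corollary~\ref{cor:table});
\item prove that for three or more classes the baseline is NP-hard to approximate, and
that no algorithm decides whether it equals the Dutch Draw baseline
(Theorem~\ref{thm:three});
\item examine when the Dutch Draw withstands \emph{all} learners on uninformative
features (Theorem~\ref{thm:all}).
\end{itemize}

The third result builds on the encoding of computations in tilings \citep{Berger}.
Lattice optimization is known to inherit undecidability and hardness from this
encoding \citep{WangNav,Watson}. What is new here is that all such lattice problems
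are already present in the evaluation of a three-class dummy learner.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:conditions} specifies
which learners are compared and how. Section~\ref{sec:learner} reduces every
input-independent learner to a Dutch Draw that is steered by the class counts. The
theorems are stated and proved in Section~\ref{sec:proofs}, and
Section~\ref{sec:discussion} discusses their scope and some open problems.

\section{Preliminaries}\label{sec:prelim}
We first describe cross-validation and performance measures. Then we introduce count
vectors and lattice models, which are the two objects that the proofs connect.

\subsection{Cross-validation}
There are $C\ge2$ classes, and $\Delta$ is the simplex of probability vectors on
$\{1,\dots,C\}$. The labels $Y_1,\dots,Y_M$ are independent with law $p\in\Delta$,
where every $p_c>0$. The $M=Km$ samples are divided, without regard to the labels,
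into $K$ \emph{folds} of size $m$. For each fold, a \emph{learner} receives the labeled
samples outside the fold and the features inside it. It returns $m$ predicted labels
simultaneously, as in \citet{Pries}. The case $m=1$ is \emph{leave-one-out}. We keep
$C$, $p$ and $m$ fixed and let $M\to\infty$.

\subsection{Performance measures}
Pooling all $M$ predictions gives the \emph{rate matrix} $\hat R\in\Delta^C$. Its row
$\hat R_c$ is the distribution of the predicted labels among the samples of class $c$,
and is arbitrary if there are none. A \emph{measure} is a continuous function
$\mu:\Delta^C\to\RR$ that is to be maximized. We write $\|\mu\|$ for its largest
absolute value. The distance between matrices is the sum of the absolute differences
of their entries.

Many measures also involve the observed class fractions. We replace these by $p$. If
the measure is bounded, and continuous wherever the fractions are positive, this
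changes the expected score by $o(1)$, uniformly over all learners.

\subsubsection*{Example of a performance measure}
For two classes, let class 1 be the positive class. We then write $p$ and $q=1-p$ for
the class probabilities, and $\mu(x,y)$ for the score at true positive rate $x$ and
false positive rate $y$. For instance,
\[
F_\beta=\frac{(1+\beta^2)px}{\beta^2p+px+qy},\qquad
\text{Jaccard}=\frac{px}{p+qy},\qquad
\kappa=\frac{2pq(x-y)}{p+(q-p)(px+qy)}.
\]

\subsection{Count vectors}
Put $d=C-1$. Let $e_1,\dots,e_d$ be the unit vectors of $\ZZ^d$, and let $e_C=0$. The
\emph{count vector} $N=\sum_ie_{Y_i}$ determines all class counts $n_1,\dots,n_C$.
Moving one sample from class $c'$ to class $c$ multiplies the multinomial probability
by $p_cn_{c'}/(p_{c'}(n_c+1))$, which tends to 1 in probability. Hence the law of $N$
is almost invariant under shifts: for every fixed $u\in\ZZ^d$,
\begin{equation}\label{eq:shift}
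\sup_{|f|\le1}\bigl|\EE f(N+u)-\EE f(N)\bigr|\to0\qquad(M\to\infty).
\end{equation}
A function $f$ on $\ZZ^d$ is \emph{periodic} if it is invariant under $L\ZZ^d$ for some
$L\ge1$. Its average over $v$ in one period is denoted by $\mean{f(v)}$.

\subsection{Lattice models}
A \emph{lattice model} consists of a finite alphabet $\Sigma$, a window
$W=\{-\rho,\dots,\rho\}^d$ with $\rho\ge1$, and a table of scores
$E:\Sigma^W\to\QQ\cap[0,1]$. A periodic configuration $\sigma:\ZZ^d\to\Sigma$ has
\emph{value} $\mean{E(\sigma(v+\cdot))}$, the mean score of the patterns seen through
the window. Let $\opt(E)$ be the supremum of the values of all periodic
configurations. Up to sign, this is the ground-state energy density of statistical
physics. Let $\con(E)$ be the largest value of a constant configuration.

\section{Essential conditions}\label{sec:conditions}
To speak of an optimal baseline, we must say which learners compete, which measures
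are considered, and what is optimized.

\subsection{Input-independent learner}
A learner is \emph{input-independent} if the distribution of its predictions depends
only on the training labels. It may be tailored to $M$, $p$ and $\mu$. Following
\citet{Pries}, we remove accidents of ordering by shuffling: before each fit, the
training set and the test fold are put in independent uniformly random orders. Each
fit uses fresh randomness. A seed shared by the fits would only give a mixture of such
learners, which cannot improve the optimum.

\subsubsection*{Example of an input-independent learner}
The \emph{parity learner} predicts positive if the training set contains an even
number of positives, and negative otherwise. Under leave-one-out, all its predictions
are correct if the dataset has an odd number of positives, and all are wrong
otherwise. This is the simplest instance of the link with codes found by
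\citet{Pahikkala}. The expected $F_1$ score tends to $1/2$, however rare the positives
are.

\subsection{Regular measure}
Our positive results hold for all measures. For the negative results we want to
exclude pathological ones. We call a measure \emph{regular} if it is
\begin{itemize}
\item a 1-Lipschitz polynomial with rational coefficients;
\item \emph{class-symmetric}: renaming the classes does not change the score;
\item \emph{strictly monotone}: moving mass within a row to the diagonal entry
strictly increases the score.
\end{itemize}
The last two requirements are of the kind studied by \citet{Gosgens}. Balanced
accuracy, $\mathrm{BA}(R)=\frac1C\sum_cR_{cc}$, is an example of a regular measure.

\subsection{Defining optimality}\label{sec:optimality}

\subsubsection{A separate test set}
The argument of \citet{Pries} applies unchanged to $C$ classes. After shuffling, an
input-independent classifier chooses how often to predict each label and then assigns
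the labels uniformly at random. On a large test set, all rows of the rate matrix are
then close to a common vector $\theta$. The optimal score therefore converges to the
\emph{Dutch Draw baseline}
\[
D(\mu):=\max_{\theta\in\Delta}\mu(\theta,\dots,\theta).
\]
For a regular measure, this is an algebraic number that can be computed exactly
\citep{Tarski}.

\subsubsection{Trivial optimal solution}
\citet{Pries} average over the permutations of one fixed label vector. For
leave-one-out this would make the problem trivial, since a learner tailored to the
total class counts can compute the missing label by subtraction. This is why we let
the labels be independent. Each prediction is then independent of the label that it
predicts.

\subsubsection{The cross-validation baseline}
The \emph{optimal input-independent baseline} for fold size $m$ is
\[
B_m(\mu):=\lim_{M\to\infty}\ \sup\ \EE\,\mu(\hat R),
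\]
where the supremum runs over all input-independent learners. We will see that the
limit exists. We also define $B^*_m(\mu)$ as the corresponding limit superior when the
supremum runs over \emph{all} learners and all feature distributions that are
independent of the labels. Constant rules give $D(\mu)\le B_m(\mu)\le B_m^*(\mu)$.

\section{Dutch Draw learner}\label{sec:learner}
In this section, we describe a small family of learners and show that it contains
everything an input-independent learner can do.

\subsection{Definition}
A \emph{field} is a map $\varphi:\ZZ^d\to\Delta$. The \emph{Dutch Draw learner} with
field $\varphi$ computes the count vector $n$ of its training set. It draws the numbers
of predicted labels from the multinomial distribution with parameters $m$ and
$\varphi(n)$, and assigns these labels to the fold uniformly at random. Define
\begin{equation}\label{eq:psi}
\psi(v):=\EE\,\varphi\bigl(v-e_{Y'_1}-\dots-e_{Y'_{m-1}}\bigr),\qquad
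R_\varphi(v):=\bigl(\psi(v-e_1),\dots,\psi(v-e_C)\bigr),
\end{equation}
where the $Y'_i$ are independent with law $p$. For leave-one-out, $\psi=\varphi$. We
call the $C$ sites $v-e_1,\dots,v-e_C$ a \emph{cell}. Neighboring cells share sites, so
the matrices $R_\varphi(v)$ cannot be chosen independently of each other.

\subsection{The rate matrix of an input-independent learner}
For any input-independent learner, let $\varphi(n)$ be the expected distribution of its
predicted labels, given a shuffled training set with count vector $n$. Extend $\varphi$
arbitrarily to $\ZZ^d$. The Dutch Draw learners show that every field occurs.

\begin{lemma}\label{lem:rate}
Uniformly over all input-independent learners,
$\EE\,\mu(\hat R)=\EE\,\mu(R_\varphi(N))+o(1)$.
\end{lemma}

\begin{proof}
Let $X_{ca}$ be the fraction of all samples that have class $c$ and prediction $a$.
Given the labels, the folds are predicted independently, so $X_{ca}$ has conditional
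variance at most $1/K$. Because the fold is shuffled, each of its predictions has law
$\varphi(n)$, where $n$ is the count vector of the training set. Let $f(\omega)$ be the
fraction of folds with label vector $\omega\in\{1,\dots,C\}^m$. Then
\[
\EE[X_{ca}\mid Y]=\sum_\omega f(\omega)\,\frac{\#\{i:\omega_i=c\}}{m}\,
\varphi_a\bigl(N-e_{\omega_1}-\dots-e_{\omega_m}\bigr).
\]
Replacing $f(\omega)$ by $\prod_ip_{\omega_i}$ turns the right-hand side into
$p_c\psi_a(N-e_c)$. The error is at most $\sum_\omega|f(\omega)-\prod_ip_{\omega_i}|$,
which does not depend on the learner and tends to zero in mean. The fraction of class
$c$ tends to $p_c$. Thus $\hat R-R_\varphi(N)\to0$ in probability, uniformly. The claim
follows because $\mu$ is bounded and uniformly continuous.
\end{proof}

\section{Theorems and proofs}\label{sec:proofs}

\subsection{The optimal baseline}

\begin{theorem}\label{thm:formula}
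For every $C$, $p$, $m$ and every measure $\mu$, the limit $B_m(\mu)$ exists, and
\begin{equation}\label{eq:formula}
B_m(\mu)=\sup_{\varphi\text{ periodic}}\mean{\mu(R_\varphi(v))}.
\end{equation}
Moreover, $B_1(\mu)\ge B_2(\mu)\ge\cdots$, and $B_m(\mu)\to D(\mu)$ as $m\to\infty$.
\end{theorem}

In words, the baseline is approached by Dutch Draws whose parameter depends on the
class counts modulo an integer.

\begin{proof}
Let $G$ be the right-hand side of Equation~\eqref{eq:formula}. For a periodic field,
Equation~\eqref{eq:shift} gives $\EE\,\mu(R_\varphi(N))\to\mean{\mu(R_\varphi(v))}$. By
Lemma~\ref{lem:rate}, the limit inferior of the optimal score is at least $G$.

For the converse, take any field and any box of side $L$. The matrices $R_\varphi(v)$
in this box depend only on the values of $\varphi$ in a box of side $L+m$. Repeating
these values gives a periodic field in which copies of the smaller box fill a fraction
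at least $1-dm/L$ of the lattice. Hence the average of $\mu(R_\varphi(v))$ over the box
is at most $G+2\|\mu\|dm/L$. By Equation~\eqref{eq:shift}, uniformly in $\varphi$,
\[
\EE\,\mu(R_\varphi(N))
=\EE\,\frac1{L^d}\sum_{u\in\{1,\dots,L\}^d}\mu(R_\varphi(N+u))+o(1)
\le G+\frac{2\|\mu\|dm}{L}+o(1).
\]
Letting $M\to\infty$ and then $L\to\infty$ proves Equation~\eqref{eq:formula}.

One of the averaging steps in Equation~\eqref{eq:psi} can be absorbed into $\varphi$, so
$B_{m+1}\le B_m$. Finally, apply Equation~\eqref{eq:shift} with $m-1$ in place of $M$.
It shows that the rows of $R_\varphi(v)$ differ by $o(1)$ as $m\to\infty$, uniformly in
$\varphi$ and $v$. Thus $B_m\to D$.
\end{proof}

\subsection{Two classes}
For two classes the lattice is a line, and a periodic field is a cycle of numbers in
$[0,1]$.

\begin{theorem}\label{thm:two}
Let $C=2$.
\begin{enumerate}
\item[(a)] The leave-one-out baseline is
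\begin{equation}\label{eq:cycle}
B_1(\mu)=\sup_{n\ge1}\ \sup_{x_0,x_1,\dots,x_n=x_0}\frac1n\sum_{t=1}^n\mu(x_{t-1},x_t)
=\min_u\ \sup_{x,y}\,\{\mu(x,y)-u(x)+u(y)\},
\end{equation}
where $u$ ranges over the bounded functions on $[0,1]$. In particular, the Dutch Draw
is optimal if and only if $\mu(x,y)\le D(\mu)+u(x)-u(y)$ for some such $u$.
\item[(b)] If $\mu$ is twice continuously differentiable with
$\partial_x\partial_y\mu\le0$, then
$B_1(\mu)=\max_{a,b}\frac12\bigl(\mu(a,b)+\mu(b,a)\bigr)$.
\item[(c)] Fix $m$ and a rational $p$. Given a 1-Lipschitz polynomial $\mu$ with
rational coefficients and an integer $n$ in unary, $B_m(\mu)$ can be computed to within
$1/n$ in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first equality is Equation~\eqref{eq:formula}. The second is the classical
duality for one-dimensional ground states \citep{Chou}, whose proof is short. The
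terms $u(y)-u(x)$ cancel along a cycle, so every $u$ gives an upper bound. For
equality, let $u(x)$ be the supremum of $\sum_t(\mu(x_{t-1},x_t)-B_1)$ over all finite
paths that start at $x_0=x$, including the empty path. One more step closes a path to
a cycle, whose sum is at most zero. Hence $0\le u\le2\|\mu\|$. Prefixing a step gives
$u(x)\ge\mu(x,y)-B_1+u(y)$, as required.

(b) Sort the values on a cycle as $a_1\le\dots\le a_n$. The sum along the cycle equals
$\sum_i\mu(a_i,a_{\pi(i)})$ for a permutation $\pi$. If $i<j$ and $\pi(i)<\pi(j)$, then
exchanging $\pi(i)$ and $\pi(j)$ does not decrease this sum, because
$\partial_x\partial_y\mu\le0$. The cycle mean is therefore at most
$\frac1n\sum_i\mu(a_i,a_{n+1-i})$, which is an average of means of cycles of length two.

(c) Rounding $\varphi$ to multiples of $1/(4n)$ changes every score by at most $1/n$.
Form the directed graph whose vertices are the $m$-tuples of such multiples. An edge
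leads from $(\varphi(v-m),\dots,\varphi(v-1))$ to $(\varphi(v-m+1),\dots,\varphi(v))$ and
has weight $\mu(R_\varphi(v))$. Rounded periodic fields are closed walks in this graph.
It has $(4n+1)^m$ vertices, and its maximum cycle mean is found in polynomial time by
the algorithm of \citet{Karp}.
\end{proof}

\begin{corollary}\label{cor:table}
The following baselines hold for every $0<p<1$.
\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
Measure & Dutch Draw $D$ & Leave-one-out $B_1$\\
\midrule
Accuracy, $px+q(1-y)$ & $\max\{p,q\}$ & $\max\{p,q\}$\\[2pt]
G-mean, $\sqrt{x(1-y)}$ & $1/2$ & $1/2$\\[2pt]
$F_\beta$ with $\beta\ge1$ & $(1+\beta^2)p/(1+\beta^2p)$ & $\max\{D,1/2\}$\\[2pt]
Jaccard index & $p$ & $\max\{p,1/2\}$\\[2pt]
Cohen's $\kappa$ & $0$ & $(q-p)^2/(2p^2+2q^2)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The first two rows follow from Theorem~\ref{thm:two}(a) with $u(x)=px$ and $u(x)=x/2$.
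For the other three measures, $\partial_x\partial_y\mu$ is a positive multiple of,
respectively,
\[
px-\beta^2p-qy,\qquad -1,\qquad (q-p)^2(px-p-qy).
\]
These are at most zero, so it remains to maximize $g(a,b)=\mu(a,b)+\mu(b,a)$ over
$a\ge b$.

For $F_\beta$, scaling $(a,b)$ up increases $g$, so we may take $a=1$. The derivative
of $g(1,b)$ has the sign of
\[
\sqrt{\beta^2p+q}\,(\beta^2p+p+qb)-\sqrt q\,(\beta^2p+pb+q).
\]
This is affine in $b$ and positive at $b=1$. Hence the maximum is $g(1,0)=1$ or
$g(1,1)=2D$. For the Jaccard index, $g$ is convex in each variable, so the maximum is
at a corner. For $\kappa$, we may assume $p\le q$ by symmetry. With $Q(x,y)$ the
denominator of $\kappa$,
\[
g(a,b)=\frac{2pq(q-p)^2(a-b)^2}{Q(a,b)\,Q(b,a)}.
\]
This does not decrease when $b$ is lowered to 0 and then $a$ is raised to 1. Finally,
$Q(1,0)=2pq$ and $Q(0,1)=p^2+q^2$.
\end{proof}

For these measures, the better of the Dutch Draw and the parity learner is optimal.
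Other measures need longer cycles. For $p=1/2$, the Matthews correlation coefficient
is $(x-y)/\sqrt{(x+y)(2-x-y)}$. Every cycle of length one or two has mean zero, but
the cycle $(1,\frac34,\frac14,0)$ has mean $\frac14(2/\sqrt7-\frac12)>0.06$.

\subsection{Three or more classes}

\begin{theorem}[Main result]\label{thm:three}
Fix $C\ge3$ and $m\ge1$, and let all classes be equally likely.
\begin{enumerate}
\item[(a)] From any lattice model $E$ on $\ZZ^{C-1}$, one can compute a regular measure
$\mu$ and a rational $\varepsilon>0$ such that
\[
B_m(\mu)=\frac1C+\varepsilon\opt(E),\qquad D(\mu)=\frac1C+\varepsilon\con(E).
\]
\item[(b)] No algorithm decides, for a given regular measure $\mu$, whether
$B_m(\mu)=D(\mu)$.
\item[(c)] Given a regular measure $\mu$ and an integer $n$ in unary, it is NP-hard to
compute $B_m(\mu)$ to within $1/n$.
\end{enumerate}
\end{theorem}

In the instances used for (b), $D(\mu)$ is a known rational number. Hence no general
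procedure can deliver the baseline in a closed form that can be compared exactly with
a rational number. Part (c) contrasts directly with Theorem~\ref{thm:two}(c).

The proof uses four lemmas. The first converts a lattice model into a class-symmetric
score on cells. The second passes symbols through the averaging in
Equation~\eqref{eq:psi}. The third extends a score from finitely many points to a
polynomial without creating better fields. The fourth supplies the hard lattice
models.

\subsubsection*{Step 1: A symmetric score on cells}
Let $\Gamma=\Sigma^W$ be the set of \emph{patterns}, let $\Sym$ be the group of
permutations of the classes, and let $\Omega=\Sym\times\Gamma$. We call $\pi$ the
\emph{frame} of the symbol $(\pi,g)$. A tuple $(s_1,\dots,s_C)\in\Omega^C$ with patterns
$g_1,\dots,g_C$ is \emph{coherent} if all its symbols have the same frame $\pi$, and
the patterns agree on their overlaps when $g_{\pi(c)}$ is centered at $-e_c$ for every
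$c$. Define
\[
H(s_1,\dots,s_C):=\frac1C\sum_cE(g_c)-\Lambda\cdot\mathbf 1\{\text{not coherent}\},
\qquad \Lambda:=|\Omega|^C+C!\,C(2d\rho+1)^d .
\]
A permutation $\pi'$ acts on tuples by moving the symbol $(\pi,g)$ from position $c$ to
position $\pi'(c)$ and changing it to $(\pi'\pi,g)$. This preserves coherence, and
therefore $H$. The \emph{value} of a periodic map $s:\ZZ^d\to\Omega$ is
$\mean{H(s(v-e_1),\dots,s(v-e_C))}$.

\begin{lemma}\label{lem:cell}
\begin{enumerate}
\item[(i)] The supremum of the values of periodic maps is $\opt(E)$. It is the same if
only the identity frame is used.
\item[(ii)] If $s_1,\dots,s_C$ are independent with a common law $\nu$, then
$\EE H\le\con(E)$. Equality holds for a point mass with the identity frame.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given a periodic $\sigma$, put $s(x)=(\mathrm{id},\sigma(x+\cdot))$. All cells are
coherent, and $s$ has the same value as $\sigma$. This gives the lower bound.

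Conversely, let $s$ be periodic, with pattern $g_x$ at site $x$. If a fraction $\iota$
of the cells is not coherent, the value of $s$ is $\mean{E(g_x)}-\Lambda\iota$. Call $x$
\emph{good} if no site within sup-distance $d\rho$ of $x$ lies in such a cell. The
fraction $\alpha$ of sites that are not good satisfies
$\alpha\le C(2d\rho+1)^d\iota$.

Let $A_\pi$ be the automorphism of $\ZZ^d$ with $A_\pi e_k=e_{\pi(k)}-e_{\pi(C)}$. The
sites $x$ and $x-A_\pi e_k$ occupy positions $\pi(C)$ and $\pi(k)$ of one cell, and
$A_\pi W$ lies within distance $d\rho$ of the origin. Suppose that $x$ is good and has
frame $\pi$. Then all sites within distance $d\rho$ have frame $\pi$. Let $u\in W$, and
let $u'$ move along a shortest lattice path from $0$ to $u$. By coherence,
$g_{x+A_\pi u'}(u-u')$ stays constant. Hence
\begin{equation}\label{eq:center}
g_x(u)=g_{x+A_\pi u}(0)\qquad(u\in W).
\end{equation}

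Let $\tau$ be a uniformly random shift of a periodic configuration with value $V$. For
each $\pi$, define a periodic configuration by
\[
\sigma_\pi(u):=\begin{cases}g_{A_\pi u}(0)&\text{if the site $A_\pi u$ has frame $\pi$},\\
\tau(u)&\text{otherwise}.\end{cases}
\]
Consider a good site $x$ and the window of $\sigma_\pi$ at $A_\pi^{-1}x$. If $\pi$ is the
frame of $x$, this window shows $g_x$, by Equation~\eqref{eq:center}. For the other
$C!-1$ frames, it shows a window of $\tau$, whose expected score is $V$. Adding the
expected values of all $\sigma_\pi$ and using $0\le E\le1$ gives
\[
C!\,\opt(E)\ \ge\ \mean{E(g_x)}-\alpha+(C!-1)(1-\alpha)V.
\]
Letting $V\to\opt(E)$, we obtain
$\mean{E(g_x)}\le\opt(E)+C!\,\alpha\le\opt(E)+\Lambda\iota$.

(ii) Let $a=(\pi,g)$ be a most likely symbol, so that $\nu(a)\ge1/|\Omega|$. If $g$ is
not constant, then $(a,\dots,a)$ is not coherent, and
$\EE H\le1-\Lambda|\Omega|^{-C}\le0$.

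Now suppose that $g$ is constant, and let $b\ne a$. Consider the two tuples that have
$b$ in position $\pi(1)$ or $\pi(C)$, and $a$ elsewhere. If both were coherent, $b$
would have frame $\pi$ and would agree with $g$ on $W\cap(W+e_1)$ and on
$W\cap(W-e_1)$. These two sets cover $W$, which contradicts $b\ne a$. The probability
of incoherence is thus at least $|\Omega|^{1-C}(1-\nu(a))$, and
\[
\EE H\le E(g)+(1-\nu(a))-\Lambda|\Omega|^{1-C}(1-\nu(a))\le E(g)\le\con(E).
\]
A point mass on the best constant pattern gives equality.
\end{proof}

\subsubsection*{Step 2: Writing symbols into a field}

\begin{lemma}\label{lem:code}
There are a finite set $\Theta\subset\Delta$ of rational points with strictly decreasing
coordinates and a map $\dec:\Theta\to\Gamma$ with the following property. For every
periodic $\gamma:\ZZ^d\to\Gamma$, there is a periodic field $\varphi$ such that
$\psi(x)\in\Theta$ and $\dec\psi(x)=\gamma(x)$ for all $x$.
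\end{lemma}

\begin{proof}
Identify $\Gamma$ with $\{1,\dots,|\Gamma|\}$. Number the residues of $\ZZ^d$ modulo $2m$
from $0$ to $(2m)^d-1$, and let $\chi(x)$ be the number of the residue of $x$. Put
$b=C^{m-1}|\Gamma|+1$ and $Z=b^{(2m)^d}$. Let $\Theta=\{\theta_0,\dots,\theta_Z\}$ consist
of equally spaced points on the segment between two fixed distinct rational points of
$\Delta$ with strictly decreasing coordinates. Define
\[
\varphi(x):=\theta_{t(x)},\qquad t(x):=C^{m-1}\gamma(x)\,b^{\chi(x)}.
\]
Since $z\mapsto\theta_z$ is affine, Equation~\eqref{eq:psi} gives
$\psi(x)=\theta_{z(x)}$ with
\[
z(x)=\sum_{u\in U}w(u)\,\gamma(x-u)\,b^{\chi(x-u)}.
\]
Here $U=\{u\in\ZZ_{\ge0}^d:\sum_ku_k\le m-1\}$, and the $w(u)$ are multinomial
coefficients with $1\le w(u)\le C^{m-1}$ and $w(0)=1$. The sites $x-u$ have distinct
residues, so this sum is the expansion of $z(x)$ in base $b$. Its nonzero digits reveal
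the set $x-U$ modulo $2m$. In coordinate $k$, this set projects onto an arc of $m$
residues that ends at $x_k$. This determines $\chi(x)$, and the digit in that position
is $\gamma(x)$. Let $\dec$ be this decoding rule, extended arbitrarily to the rest of
$\Theta$.
\end{proof}

Let $\mathcal N=\{\pi\theta:\pi\in\Sym,\ \theta\in\Theta\}$, where $\pi$ permutes
coordinates. These points are distinct, and we call them \emph{nodes}. We attach the
symbol $(\pi,\dec\theta)$ to the node $\pi\theta$, so that $H$ is defined on
$\mathcal N^C$.

\subsubsection*{Step 3: Polynomial rounding}

\begin{lemma}\label{lem:round}
There are polynomials $\ell_s$ $(s\in\mathcal N)$ with rational coefficients that are
nonnegative and sum to one on $\Delta$, and that satisfy $\ell_s(s)=1$ and
$\ell_{\pi s}(\pi\theta)=\ell_s(\theta)$.
\end{lemma}

\begin{proof}
Put $\delta_s(\theta)=\frac12\|\theta-s\|_2^2$, which lies in $[0,1]$ on $\Delta$. Let
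$J$ be the least integer with $J\ge2/\delta_s(t)$ for all nodes $s\ne t$, and define
\[
k_s(\theta):=\prod_{t\ne s}\left[\Bigl(1-\frac{\delta_s(\theta)}{\delta_s(t)}\Bigr)^2
\bigl(1-\delta_s(\theta)\bigr)^J\right].
\]
Each bracket lies in $[0,1]$, because $|1-z|\le e^z$ for $z\ge0$ and
$(1-\delta)^J\le e^{-J\delta}$. Furthermore, $k_s$ equals 1 at $s$ and 0 at the other
nodes. Order the nodes, put $\ell'_s=k_s\prod_{t<s}(1-k_t)$, and add the remainder
$\prod_t(1-k_t)$ to the last of these polynomials. They have all required properties
except the symmetry. Finally, take
$\ell_s(\theta)=\frac1{C!}\sum_\pi\ell'_{\pi s}(\pi\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
Define the class-symmetric polynomial
\[
F(R):=\sum_{s_1,\dots,s_C\in\mathcal N}H(s_1,\dots,s_C)\prod_{c=1}^C\ell_{s_c}(R_c).
\]
Choose a rational $\varepsilon>0$ such that $\varepsilon F$ is $1/(4C)$-Lipschitz, and
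put $\mu=\mathrm{BA}+\varepsilon F$. Moving mass $t$ to the diagonal raises BA by $t/C$
and changes $\varepsilon F$ by at most $t/(2C)$. Hence $\mu$ is regular.

For every periodic field,
\[
\mean{\mathrm{BA}(R_\varphi(v))}=\frac1C\sum_c\mean{\psi_c(v-e_c)}
=\frac1C\sum_c\mean{\psi_c(v)}=\frac1C .
\]
Take a period $L\ge2$, so that the sites of a cell are distinct modulo $L$.
Independently for each residue $x$ modulo $L$, replace $\psi(x)$ by the node $s$ with
probability $\ell_s(\psi(x))$. The result is a random periodic map into $\Omega$ with
expected value $\mean{F(R_\varphi(v))}$. By Lemma~\ref{lem:cell}(i), this is at most
$\opt(E)$. Conversely, $F=H$ on tuples of nodes, and Lemma~\ref{lem:code} realizes every
periodic map that uses only the identity frame. Theorem~\ref{thm:formula} now gives the
formula for $B_m(\mu)$.

Finally, $\mathrm{BA}(\theta,\dots,\theta)=1/C$, and $F(\theta,\dots,\theta)$ is the
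expectation of $H$ at independent symbols with a common law. The map $\dec$ is onto,
so Lemma~\ref{lem:cell}(ii) gives the formula for $D(\mu)$.
\end{proof}

For part (c), we record the cost of this construction when $C$, $m$ and $\rho$ are
fixed. The numbers $|\Omega|$, $\Lambda$, $Z$, $|\mathcal N|$ and $J=O(Z^2)$ are
polynomial in $|\Sigma|$. Thus $F$ has polynomial degree in a fixed number of variables,
and it can be written out in polynomial time. It is built from polynomially many sums
and products of $[0,1]$-valued brackets, each with a polynomially bounded Lipschitz
constant. Hence $1/\varepsilon$ can be taken polynomial in $|\Sigma|$ as well.

\subsubsection*{Step 4: A lattice model that rewards halting}
Consider a deterministic Turing machine $T$ whose tape is infinite to the right. The
head starts at the left end, in a state that is not halting, and never moves off the
tape. An \emph{input} is any infinite sequence of bits on the tape. Drawing a run in
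the plane is a standard device \citep{Berger}. We need a version in which breaking the
rules never pays.

\begin{lemma}\label{lem:halt}
From $T$, one can construct in polynomial time a lattice model on $\ZZ^2$ with $\rho=1$
and $\con(E)=1/2$ that has the following properties. If $T$ halts on no input, then
$\opt(E)=1/2$. If $T$ halts within $n$ steps on some input, then
$\opt(E)\ge1/2+1/(2(n+2)^2)$.
\end{lemma}

\begin{proof}
A site is either \emph{blank} or \emph{active}. An active site holds a tape letter, a
head entry (a state or `no head'), and three bits called \emph{left}, \emph{right} and
\emph{stop}. Time $t$ of a run is drawn on the row $(0,t),\dots,(t,t)$, whose ends carry
the left and right bits. A \emph{seed} is a possible row for time 0. It holds an input
bit, the initial state, both end bits, and stop bit 0. An active site is \emph{faulty}
unless it obeys three rules.
\begin{enumerate}
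\item If it has no right bit, its right neighbor is active and has the same stop bit.
\item If it holds a state, its stop bit is 1 exactly when this state is halting.
\item If its stop bit is 0, the site above it is active, has the same left bit, has no
right bit, and holds the tape letter and head entry prescribed by one step of $T$. If
the site itself moreover has the right bit, then the site diagonally above to the right
is active, has the right bit but not the left bit, and holds an input bit and the
prescribed head entry.
\end{enumerate}
In Rule 3, the step is computed from the site and its horizontal neighbors, ignoring a
neighbor beyond an end bit. If these data cannot be part of a row of a run, for
instance because they contain two heads, the site is faulty. All rules can be read from
a $3\times3$ window. Put
\[
E:=\tfrac12\bigl(1+\mathbf 1\{\text{the center is a seed}\}
-\mathbf 1\{\text{the center is faulty}\}\bigr).
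\]
The blank configuration has value $1/2$, and in a constant configuration every seed is
faulty. Thus $\con(E)=1/2$. If $T$ halts within $n$ steps, repeat the drawing of that run
with period $n+2$ on a blank background. Each period contains one seed and no faulty
site, which gives the stated bound.

Now suppose that $T$ never halts, and take a periodic configuration. For a seed at $x$,
consider the rows $x+\{(0,t),\dots,(t,t)\}$ for $t=0,1,\dots$, up to and including the
first row that contains a faulty site. Call their union the \emph{territory} of the
seed. By induction, these rows show the beginning of a run, apart from the stop bits in
the last row. Indeed, a correct row without a faulty site has all stop bits 0 by Rules
1 and 2, and then Rule 3 makes the next row correct.

Each site of a territory determines its seed: walk left to the first left bit, and then
down to the first right bit. Territories are therefore disjoint. None is infinite,
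because an infinite territory would meet its own translate by a period. Assign to each
seed the leftmost faulty site in the last row of its territory. This assignment is
injective and commutes with the periods. Hence faulty sites are at least as frequent as
seeds, and the value is at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(b) and (c)]
A model on $\ZZ^2$ becomes a model on $\ZZ^d$ with the same $\opt$ and $\con$ if each
two-dimensional layer is scored separately. By Lemma~\ref{lem:halt} and part (a), we can
thus compute from $T$ a regular measure such that $B_m(\mu)>D(\mu)$ exactly when $T$
halts on some input. For machines that treat both input bits as an empty square, this is
the halting problem. This proves (b).

For (c), take a Boolean formula in conjunctive normal form. Let $T$ read the first input
bits as an assignment and check the clauses one by one. It halts if all are satisfied,
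and runs forever otherwise. It has polynomially many states, and every halting run has
polynomial length. The measure is constructed in polynomial time, and
$D(\mu)=1/C+\varepsilon/2$. The difference $B_m(\mu)-D(\mu)$ is zero if the formula is
unsatisfiable, and at least an inverse polynomial otherwise.
\end{proof}

\subsection{Learners that use uninformative features}
A real learner does look at the features, even if they are pure noise. We now study the
corresponding chance level $B_m^*$.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(a)] If $\mu\le A$ for an affine measure $A$ with $D(A)=D(\mu)$, then
$B_m^*(\mu)=D(\mu)$. Conversely, suppose that $D(\mu)$ is attained at an interior point
$\theta^*$ of $\Delta$, and that $\mu$ is differentiable at $(\theta^*,\dots,\theta^*)$.
If $\mu$ exceeds its tangent plane at this point anywhere on $\Delta^C$, then
$B_m^*(\mu)>D(\mu)$ for every $m$.
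\item[(b)] For two classes, $B_1^*(F_1)=1/2$ if $p\le1/4$. Furthermore,
$B_1^*(F_1)=D(F_1)$ if and only if $p\ge\sqrt2-1$.
\item[(c)] No algorithm decides whether $B_1^*(\mu)=D(\mu)$, given a number of equally
likely classes and a polynomial measure $\mu$ of degree three with rational coefficients.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every prediction is independent of the label that it predicts. Hence, uniformly over
all learners, $\EE\hat R=(\bar\theta,\dots,\bar\theta)+o(1)$, where $\bar\theta$ is the
average law of a prediction. For affine $A$, this gives $\EE A(\hat R)\le D(A)+o(1)$.
Therefore
\begin{equation}\label{eq:affine}
\mu\le A\quad\Longrightarrow\quad B_m^*(\mu)\le D(A).
\end{equation}

For the converse, let $A$ be the tangent plane. Since $\theta^*$ is an interior maximizer,
$A(\theta,\dots,\theta)=D(\mu)$ for all $\theta$. Thus $\EE A(\hat R)\to D(\mu)$ for every
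learner. Suppose that $\mu(R)-A(R)=\eta>0$. We use a checksum, in the spirit of the coding
strategies for hat-guessing games \citep{Ebert}. Fix a large integer $r$. Let the features
of sample $i$ be independent uniform residues $a_i(1),\dots,a_i(C)$ modulo $r$. Then
$h=\sum_ia_i(Y_i)$ is uniform. Call a labeling $\omega$ of a fold $S$ a \emph{solution} if
\[
\sum_{i\notin S}a_i(Y_i)+\sum_{i\in S}a_i(\omega_i)\equiv0\pmod r.
\]
If there is exactly one solution, the learner draws prediction $i$ from the row
$R_{\omega_i}$. Otherwise, it draws all predictions from $\theta^*$. All draws are
independent.

The true labeling is a solution exactly when $h=0$. A false labeling is a solution exactly
when $\sum_{i\in S}(a_i(Y_i)-a_i(\omega_i))\equiv h$. For any fixed residue in place of $h$,
this happens for some false $\omega$ with probability at most $C^m/r$, independently over
the folds. Hence, with probability tending to one, at most a fraction $2C^m/r$ of the folds
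has a false solution. So with probability tending to one, $\hat R$ is within $O(1/r)$ of $R$
if $h=0$, and within $O(1/r)$ of $(\theta^*,\dots,\theta^*)$ otherwise. By continuity at the
first point and differentiability at the second,
\[
\liminf_{M\to\infty}\EE(\mu-A)(\hat R)\ge\frac\eta r-o\Bigl(\frac1r\Bigr),
\]
which is positive for large $r$.

(b) The measure $F_1$ is convex in $y$, so an affine upper bound only needs to be checked
on
\[
F_1(x,0)=\frac{2x}{1+x}\qquad\text{and}\qquad F_1(x,1)=\frac{2px}{1+px}.
\]
For $p\le1/4$, this gives $F_1\le(1+x-y)/2$. Equation~\eqref{eq:affine} and the parity
learner then show that $B_1^*=1/2$.

Next, put $D=2p/(1+p)$ and $\lambda=2p/(1+p)^2\le1/2$, and consider the bound
$F_1\le D+\lambda(x-y)$. For $y=1$ it holds, since the right-hand side is the tangent at
$x=1$ of a concave function. For $y=0$, the function $F_1(x,0)-\lambda x$ is increasing,
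so the bound holds if
\[
1-D-\lambda=\frac{1-2p-p^2}{(1+p)^2}\le0,
\]
that is, if $p\ge\sqrt2-1$. For smaller $p$, use the features from (a), and predict
negative exactly when the negative label is a solution. The true positive rate tends to
$1-1/r$. The false positive rate is 0 if $h=0$ and 1 otherwise. The expected score tends to
\[
\tfrac1rF_1\bigl(1-\tfrac1r,0\bigr)+\bigl(1-\tfrac1r\bigr)F_1\bigl(1-\tfrac1r,1\bigr)
=D+\frac{1-D-\lambda}{r}+O(r^{-2}),
\]
which exceeds $D$ for large $r$.

(c) Take $E$ from Lemma~\ref{lem:halt}, and let $H:\Omega^3\to\QQ$ be the score of Step 1 in
dimension two. Now use the symbols of $\Omega$ as the classes, numbered $1,\dots,|\Omega|$,
and define
\[
\mu(R):=\sum_{s_1,s_2,s_3\in\Omega}H(s_1,s_2,s_3)R_{1s_1}R_{2s_2}R_{3s_3}
-6\|H\|\sum_{c=1}^3\bigl(1-\|R_c\|_2^2\bigr).
\]
Lemma~\ref{lem:cell}(ii) gives $D(\mu)=\con(E)$. It suffices to prove that
$B_1^*(\mu)=\opt(E)$. For the lower bound, take a periodic $s:\ZZ^2\to\Omega$ and predict
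$s(n_1,n_2)$, where $n_1,n_2$ are the training counts of classes 1 and 2. The expected score
tends to the value of $s$.

For the upper bound, take any learner and condition on the features and on all randomness
other than the labels. Prediction $i$ is then a fixed function of the other labels. Let
$s_c(Y)$ be a most frequent prediction in row $c$, with ties broken in a fixed way, and put
\[
\eta_c:=\EE\bigl(1-\max_a\hat R_{ca}\bigr)\le\EE\bigl(1-\|\hat R_c\|_2^2\bigr).
\]
Fix $L$, and choose distinct random positions $i_1,\dots,i_L,j_1,\dots,j_L$ with label 3.
These exist with probability tending to one. For $0\le a,b\le L$, obtain $Y^{a,b}$ by
changing the labels at $i_1,\dots,i_a$ to 1 and those at $j_1,\dots,j_b$ to 2. Put
$s(a,b):=s_3(Y^{a,b})$.

Each $Y^{a,b}$ is exchangeable, so by Equation~\eqref{eq:shift} its law is within $o(1)$ of
the law of $Y$ in total variation. Let $a,b\ge1$. By symmetry, $i_a$ is uniform among the
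positions with label 1 in $Y^{a,b}$, and uniform among those with label 3 in $Y^{a-1,b}$.
These two label vectors differ only at $i_a$, so the prediction at $i_a$ is the same for
both. The same reasoning applies to $j_b$. Therefore
\begin{align*}
\PP\bigl(s_1(Y^{a,b})\ne s(a-1,b)\bigr)&\le\eta_1+\eta_3+o(1),\\
\PP\bigl(s_2(Y^{a,b})\ne s(a,b-1)\bigr)&\le\eta_2+\eta_3+o(1).
\end{align*}
The first sum in $\mu(\hat R)$ has expectation at most
$\EE H(s_1(Y),s_2(Y),s_3(Y))+2\|H\|(\eta_1+\eta_2+\eta_3)$. The two mismatches cost at most
a further $2\|H\|(\eta_1+\eta_2+2\eta_3)$. The penalty term in $\mu$ absorbs both errors, so
\[
\EE\,\mu(\hat R)\le\EE H\bigl(s(a-1,b),s(a,b-1),s(a,b)\bigr)+o(1),
\]
uniformly over learners. Average over $1\le a,b\le L$, and extend $s$ with period $L+1$. By
Lemma~\ref{lem:cell}(i), the average is at most $\opt(E)+O(1/L)+o(1)$. Letting $M\to\infty$
and then $L\to\infty$ completes the proof.
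\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}
The best score that can be obtained without learning depends on the validation scheme as
well as on the measure. On a separate test set, it is the Dutch Draw baseline. Under pooled
cross-validation with small folds, it is the optimum of a lattice problem whose dimension is
one less than the number of classes. This has a practical consequence for binary problems
with rare positives. With 1\% positives, an expected leave-one-out $F_1$ of $0.5$ and a
$\kappa$ of almost $0.49$ are available without any features. For three or more classes, the
two questions of \citet{Pries} receive opposite answers under cross-validation. Strategies of
Dutch Draw type still approach the optimum, provided that they are steered by the class
counts. A general procedure for the exact baseline does not exist.

Two points limit the scope of these results. First, the optimal learners are contrived, and we
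do not claim that common algorithms behave like them. They show what a score can and cannot
certify when nothing is known about the algorithm. The gap with the Dutch Draw disappears as the
folds grow (Theorem~\ref{thm:formula}). It is absent for every fold size and every learner if
the measure passes the test of Theorem~\ref{thm:all}(a), as accuracy, balanced accuracy and the
G-mean do. Second, the measures in Theorem~\ref{thm:three} are constructed for the proof. They
show that smoothness, class symmetry and monotonicity do not make the problem tractable, even
arbitrarily close to balanced accuracy. They do not rule out a closed form for a particular
multiclass measure.

Several questions remain open. What is the leave-one-out baseline of the macro-averaged $F_1$
score for three classes? For two classes, we have an exact criterion and efficient
approximation, but we do not know whether the equality $B_1=D$ is decidable for all polynomial
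measures. The value of $B_1^*(F_1)$ is not determined for $1/4<p<\sqrt2-1$. Finally, stratified
folds depend on the labels, and their baseline requires a separate analysis.

\end{document}
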